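\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\tM}{\tilde{\mathbf{M}}_n}
\newcommand{\tW}{\tilde{\mathbf{W}}}
\newcommand{\tU}{\tilde{\mathbf{U}}}
\newcommand{\tu}{\tilde{\mathbf{u}}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\HX}{\mathcal{H}_{\mathcal{X}}}
\newcommand{\HY}{\mathcal{H}_{\mathcal{Y}}}
\newcommand{\kX}{k_{\mathcal{X}}}
\newcommand{\kY}{k_{\mathcal{Y}}}

\begin{document}

\title{\bf Kernel Dimension Reduction for Emulation:\\ A Short Proof of the Liu--Guillas Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
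\maketitle

\begin{abstract}
A simulator with many inputs can be emulated on a few directions estimated by gradient-based kernel dimension reduction. Liu and Guillas bounded the error caused by this reduction. Their proof rests on a convergence theorem of Fukumizu and Leng and on a perturbation theorem for invariant subspaces. We give a short proof that uses neither. The convergence rate is obtained by rearranging the equation that defines the estimator in two ways, with no spectral analysis of the covariance operator and no balancing of bias against variance. One matrix identity then transfers the rate to the approximation error. The resulting bound is uniform over the functions of the output, does not need the local gradient matrices to share their eigenvectors, and reaches the rate $n^{-1/2}$ in place of at best $n^{-1/3}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The number of runs needed to emulate a computer model grows quickly with the dimension of its input $\X\in\mathbb{R}^m$. Liu and Guillas \cite{LG} therefore proposed to train the emulator on $d<m$ linear combinations of the inputs, estimated from $n$ runs by the gradient-based kernel dimension reduction (gKDR) of Fukumizu and Leng \cite{FL}. Their main theoretical result \cite[Proposition~2]{LG} bounds the resulting error by the sum of two terms. One is due to the discarded directions. The other is due to estimation, and decays like
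\begin{equation}\label{en}
e_n=n^{-\min\{1/3,\,(2\beta+1)/(4\beta+4)\}},
\end{equation}
where $\beta\geq0$ is a regularity index.

Bounds of this form go back to Constantine et al.\ \cite[Theorem~3.5]{CDW}, who applied a Poincar\'e inequality along the discarded directions and took the accuracy of the eigenvectors as an assumption. Zahm et al.\ \cite{ZCPM} extended the Poincar\'e argument to vector-valued outputs, and Teixeira Parente et al.\ \cite{PWW} examined when it is valid. Lam et al.\ \cite[Proposition~3.3]{LZMW} handled estimated directions by a brief trace comparison, which also appears in the recent work of Chen and van Leeuwen \cite{CvL}. That comparison bounds the squared error by a term linear in the matrix error, so it does not give the order $e_n^2$ asserted in \cite{LG} for a sufficient reduction.

Most of the work behind the result of \cite{LG} lies in showing that the gKDR directions are accurate, and this is done there by quoting two theorems. The first is the convergence theorem of \cite{FL}, in which the exponent in \eqref{en} comes from balancing a sampling error against a regularization bias. The second is \cite[Corollary~8.1.11]{GVL}, which constructs the perturbed invariant subspace from a quadratic matrix equation and applies only on an event where the perturbation is small. We are not aware of a later proof that shortens this chain.

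In this paper we prove the bound without either theorem. The main observation is that the exponent in \eqref{en} never has to be derived. If the regularization parameter $\epsilon_n$ is at least $n^{-1/2}$, then sampling and regularization together form a single perturbation of size $O_p(\epsilon_n)$ in a linear equation, and the gKDR matrix has an error of that same size. This is at least as good as $e_n$ and is easier to prove. For the eigenvectors, the linear identity used by Davis and Kahan \cite{DK} is enough. We keep the Poincar\'e step of \cite{CDW,LG}, since it gives explicit constants, and show afterwards that it can also be avoided when only the order of the mean squared error is wanted.

Section~\ref{sec:gkdr} sets out the estimator and the assumptions. Section~\ref{sec:error} contains the proof, and Section~\ref{sec:dis} discusses its scope.

\section{Gradient-based kernel dimension reduction}
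\label{sec:gkdr}
Let $(\X,Y)$ take values in $\Omega\times\mathcal{Y}$, with $\Omega\subset\mathbb{R}^m$ open. Let $\kX$ and $\kY$ be measurable positive-definite kernels with separable reproducing kernel Hilbert spaces $\HX$ and $\HY$. We suppose that $\kX(\X,\X)$ and $\kY(Y,Y)$ are square integrable, as they are for bounded kernels, and that $\x\mapsto\kX(\cdot,\x)$ has a continuous derivative $D_\x:\mathbb{R}^m\to\HX$. The uncentered covariance operators are
\[
C=\E[\kX(\cdot,\X)\otimes\kX(\cdot,\X)],\qquad
C_{Y\X}=\E[\kY(\cdot,Y)\otimes\kX(\cdot,\X)].
\]
Matrices and operators carry the operator norm. The standing assumption of gKDR is the following.
\begin{itemize}
\item[(A1)] $C$ is injective, and $G=\E[g(Y)|\X=\cdot\,]$ belongs to $\HX$ for every $g\in\HY$.
\end{itemize}
Since $\E[h(\X)G(\X)]=\E[h(\X)g(Y)]$ for all $h\in\HX$, the function $G$ is the unique solution of $CG=C_{Y\X}^*g$. The linear map $g\mapsto G$ thus has a closed graph and is bounded. Calling its adjoint $A$, we have
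\begin{equation}\label{pop}
AC=C_{Y\X},\qquad \nabla G(\x)=(AD_\x)^*g .
\end{equation}
Put $\M(\x)=(AD_\x)^*(AD_\x)$ and $\M=\E[\M(\X)]$.

Given $n$ independent copies $(\X_j,Y_j)$ of $(\X,Y)$, let $\hat C$ and $\hat C_{Y\X}$ be the sample means corresponding to $C$ and $C_{Y\X}$. The gKDR estimator $\tM$ is defined \cite{FL} by
\begin{equation}\label{emp}
\hat A(\hat C+\epsilon_nI)=\hat C_{Y\X},\qquad
\tM=\frac1n\sum_{j=1}^n(\hat AD_{\X_j})^*(\hat AD_{\X_j}).
\end{equation}
This is the matrix that \cite{LG} writes in terms of Gram matrices. Its rate of convergence depends on a range condition.
\begin{itemize}
\item[(A2)] $D_\x=CH_\x$ for operators $H_\x:\mathbb{R}^m\to\HX$, and the moments $\E[\|D_\X\|\,\|H_\X\|]$ and $\E\|\M(\X)\|^2$ are finite.
\end{itemize}
Then $AD_\x=C_{Y\X}C^{-1}D_\x$, which is the expression used to define $\M(\x)$ in \cite{LG}. For the precise conditions, \cite{LG} refers to \cite{FL}, where $D_\x=C^{\beta+1}H'_\x$ and
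\begin{equation}\label{eps}
\epsilon_n=n^{-\max\{1/3,\,1/(2\beta+2)\}}.
\end{equation}
In that setting we take $H_\x=C^\beta H'_\x$. The moments are compared in Section~\ref{sec:choice}.

Fix $1\leq d<m$. The Poincar\'e inequality invoked in \cite{CDW,LG} is a condition on the law of $\X$, and we state it as such.
\begin{itemize}
\item[(A3)] There is a constant $C_1$ such that, for every orthogonal matrix $[\mathbf{V}_1~\mathbf{V}_2]$ with $\mathbf{V}_1\in\mathbb{R}^{m\times d}$, each conditional law $\nu$ of $\X$ given $\mathbf{V}_1^T\X$ satisfies $\Var_\nu f\leq C_1\E_\nu\|\mathbf{V}_2^T\nabla f\|^2$ for all continuously differentiable $f$.
\end{itemize}
It holds with $C_1=1$ for standard normal inputs, and with $C_1=(\operatorname{diam}\Omega/\pi)^2$ for uniform inputs on a bounded convex domain; see \cite{Beb,PWW}.

\section{Error of the reduced simulator}
\label{sec:error}
Write $\M=\W\La\W^T$ and $\tM=\tW\tilde{\La}\tW^T$, with $\W$ and $\tW$ orthogonal and the eigenvalues $\lambda_i\geq0$ and $\tilde\lambda_i\geq0$ in decreasing order. The subscripts $1$ and $2$ on these matrices select the first $d$ and the last $m-d$ eigenpairs. As the bound of \cite{LG} requires, we suppose that $\lambda_d>\lambda_{d+1}$. With the sample held fixed, the reduced input is $\tU=\tW_1^T\X$, and $G$ is approximated by
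\[
\tilde G(\x)=\E[g(Y)|\tU=\tW_1^T\x]=\E[G(\X)|\tU=\tW_1^T\x].
\]
The $L_2$ norm in \cite{LG} can be read either globally or for a fixed value of $\tU$. We cover both readings by letting $\mu$ denote either the law of $\X$ or its conditional law given $\tU=\tu$.

\subsection{Approximation properties}
Let $\w_i$ be the $i$-th column of $\W$, and put $\lambda_i(\x)=\w_i^T\M(\x)\w_i=\|AD_\x\w_i\|^2$. By \eqref{pop}, $\w_i^T\nabla G(\x)$ vanishes wherever $\lambda_i(\x)$ does. We may therefore define weights $b_i=b_i(\x)\geq0$ by $b_i\lambda_i^2(\x)=(\w_i^T\nabla G(\x))^2$, and set
\begin{equation}\label{T}
\begin{split}
T_1&=\Big(\sum_{i=1}^d\E_\mu[b_i\lambda_i^2(\X)]\Big)^{1/2}=\|\W_1^T\nabla G\|_{L_2(\mu)},\\
T_2&=\Big(\sum_{i=d+1}^m\E_\mu[b_i\lambda_i^2(\X)]\Big)^{1/2}=\|\W_2^T\nabla G\|_{L_2(\mu)}.
\end{split}
\end{equation}
These are the weights produced by the proof in \cite{LG}. There $\W$ is taken to diagonalize every $\M(\x)$, so the $\lambda_i(\x)$ are eigenvalues, and a representation $\nabla G=\M(\x)\mathbf{a}$ is constructed which gives $b_i=(\w_i^T\mathbf{a})^2$. We need neither the common eigenvectors nor the representation.

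Our first bound is deterministic.

\begin{proposition}\label{prop1}
Assume (A1) and (A3), and let $\eta_n=\|\tM-\M\|$. For every sample and every $g\in\HY$,
\begin{equation}\label{det}
\|G-\tilde G\|_{L_2(\mu)}^2\leq C_1\left(\frac{2\eta_n}{\lambda_d-\lambda_{d+1}}\,T_1+T_2\right)^2 .
\end{equation}
\end{proposition}
\begin{proof}
The matrix $\Sm=\W_1^T\tW_2$ satisfies $\|\Sm\|\leq1$ and
\[
\La_1\Sm=\Sm\tilde{\La}_2+\W_1^T(\M-\tM)\tW_2 .
\]
The min-max principle gives $\|\tilde{\La}_2\|=\tilde\lambda_{d+1}\leq\lambda_{d+1}+\eta_n$. Taking norms, we get $\lambda_d\|\Sm\|\leq\lambda_{d+1}\|\Sm\|+2\eta_n$, that is,
\begin{equation}\label{S}
\|\Sm\|\leq 2\eta_n/(\lambda_d-\lambda_{d+1}).
\end{equation}
Now apply (A3) to $G$ with the matrix $\tW$, and average over $\tU$ if $\mu$ is the law of $\X$. Since $\tW_2^T=\Sm^T\W_1^T+\tW_2^T\W_2\W_2^T$, this yields
\[
\|G-\tilde G\|_{L_2(\mu)}^2\leq C_1\|\tW_2^T\nabla G\|_{L_2(\mu)}^2\leq C_1(\|\Sm\|T_1+T_2)^2. \qedhere
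\]
\end{proof}

The identity for $\Sm$ is that of \cite{DK}, and the passage to the population gap is in the spirit of \cite{YWS}. The last display is the argument of \cite{CDW}. With $\tW=\W$ it gives the bound $C_1T_2^2$ without any gap, which is \cite[Proposition~1]{LG}.

It remains to estimate $\eta_n$. The next result takes the place of the convergence theorem of \cite{FL}.

\begin{proposition}\label{prop2}
Assume (A1) and (A2). If $\epsilon_n\geq n^{-1/2}$, then $\eta_n=O_p(\epsilon_n)$.
\end{proposition}
\begin{proof}
By Chebyshev's inequality, the mean of $n$ i.i.d.\ square integrable elements of a Hilbert space lies within $O_p(n^{-1/2})$ of its expectation. Applied to Hilbert--Schmidt operators, this shows that
\[
\Delta=\hat C+\epsilon_nI-C\qquad\text{and}\qquad\Delta'=\hat C_{Y\X}-C_{Y\X}
\]
both have norm $O_p(\epsilon_n)$. By \eqref{pop} and \eqref{emp}, $\hat A(C+\Delta)=AC+\Delta'$. We rearrange this equation in two ways:
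\begin{equation}\label{two}
\hat A-A=(\Delta'-A\Delta)(\hat C+\epsilon_nI)^{-1},\qquad
(\hat A-A)C=\Delta'-\hat A\Delta .
\end{equation}
As $\|(\hat C+\epsilon_nI)^{-1}\|\leq1/\epsilon_n$, the first form gives $\|\hat A\|=O_p(1)$. The second then gives $\|(\hat A-A)C\|=O_p(\epsilon_n)$.

Now use $\|P^*P-Q^*Q\|\leq(\|P\|+\|Q\|)\|P-Q\|$ with $P=\hat AD_{\X_j}$ and $Q=AD_{\X_j}$, for which $P-Q=(\hat A-A)CH_{\X_j}$. Averaging over $j$, we obtain
\[
\eta_n\leq(\|\hat A\|+\|A\|)\,\|(\hat A-A)C\|\,\frac1n\sum_{j=1}^n\|D_{\X_j}\|\|H_{\X_j}\|
+\Big\|\frac1n\sum_{j=1}^n\M(\X_j)-\M\Big\|.
\]
By (A2), the first sample mean is $O_p(1)$ and the last term is $O_p(n^{-1/2})$.
\end{proof}

Subtracting normal equations is a familiar device in regularized least squares; see for instance \cite{SZ}. The saving here comes from asking little of $\hat A$. It only has to stay bounded, because its error is needed only after multiplication by $C$.

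The main result of \cite{LG} follows at once.

\begin{proposition}[Liu and Guillas]\label{prop3}
Assume (A1)--(A3), and let $\epsilon_n$ be given by \eqref{eps} with $\beta\geq0$. Then, uniformly in $g\in\HY$ and $\tu$,
\begin{equation}\label{main}
\|G-\tilde G\|_{L_2(\mu)}^2
=O_p\left(\left(\frac{4}{\lambda_d-\lambda_{d+1}}\,n^{-\min\{\frac13,\frac{2\beta+1}{4\beta+4}\}}\,T_1+T_2\right)^2\right),
\end{equation}
where $T_1$ and $T_2$ are given by the weighted sums \eqref{T}.
\end{proposition}
\begin{proof}
We have $n^{-1/2}\leq\epsilon_n\leq n^{-1/3}\leq e_n$, so $\eta_n=O_p(e_n)$ by Proposition~\ref{prop2}. Hence \eqref{det} gives \eqref{main} with the factor $C_1\max\{1,\eta_n/(2e_n)\}^2=O_p(1)$, which involves neither $g$ nor $\tu$.
\end{proof}

In \cite{LG} the sums in \eqref{T} are printed without $\E_\mu$, although the proof there equates them with the same squared $L_2$ norms. The average has to be understood. For example, let $\X$ be uniform on the unit disc, $d=1$ and $Y=(2X_1^2,X_2^2)$, with $\kX(\x,\x')=(1+\x^T\x')^2$ and $\kY$ linear. All our assumptions hold, and $\M(\x)=\diag(16x_1^2,4x_2^2)$ vanishes at the origin. Yet the error is positive for $G=2x_1^2+x_2^2$, which is constant on no chord.

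When $\mu$ is the law of $\X$, the weights can be made positive constants. It suffices to replace $b_i(\x)$ by $\E[b_i\lambda_i^2(\X)]/\E[\lambda_i^2(\X)]$, or by any positive number if the numerator is zero. This does not decrease $T_1$ or $T_2$.

\subsection{Choice of regularization and role of the assumptions}
\label{sec:choice}
Nothing in the proof favors the choice \eqref{eps}. With $\epsilon_n=n^{-1/2}$, Propositions~\ref{prop1} and~\ref{prop2} give \eqref{main} with $n^{-1/2}$ in place of $e_n$, whatever the value of $\beta$. In particular, the squared error is $O_p(n^{-1})$ when $T_2=0$.

The moment conditions listed in Theorem~2 of the arXiv version of \cite{FL} are $\E\|\M(\X)\|^2<\infty$ and $\E\|H'_\X\|<\infty$. They imply those of (A2) whenever $\|D_\x\|$ is bounded, as it is for every translation-invariant kernel with the smoothness assumed above. For an arbitrary kernel, a second moment of $\|H'_\X\|$ is enough. Moreover, (A2) serves only to show that $\eta_n=O_p(e_n)$, which is the premise from which the proof in \cite{LG} starts. Proposition~\ref{prop1} therefore gives \eqref{main} under any other conditions that secure this premise.

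Assumption (A3) provides a constant that does not depend on $g$. For a single $g$ and the global norm, elementary conditions can replace it.

\begin{proposition}\label{prop4}
Assume (A1). Suppose that $\Omega$ is convex, that the law $\mu$ of $\X$ charges every nonempty open subset of $\Omega$, that $\E\|\X\|^2<\infty$ and that $\|D_\x\|$ is bounded. Then, for each $g\in\HY$, \eqref{det} holds with a constant $C_1$ that may depend on $g$ but not on $n$ or the sample. Consequently, \eqref{main} holds for each $g$ under (A2) and \eqref{eps}.
\end{proposition}
\begin{proof}
If $T_2>0$, take $C_1=\|G\|_{L_2(\mu)}^2/T_2^2$. If $T_1=T_2=0$, then $G$ is constant and the error is zero. In the remaining case $T_1>0=T_2$, continuity gives $\W_2^T\nabla G=0$ throughout $\Omega$, and $L=\sup\|\nabla G\|$ is finite by \eqref{pop}. Let $\X$ and $\X'$ be conditionally i.i.d.\ given $\tU$. Their difference lies in the span of $\tW_2$, so integrating along the segment between them gives
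\[
|G(\X)-G(\X')|\leq L\|\W_1^T(\X-\X')\|\leq L\|\Sm\|\,\|\X-\X'\| .
\]
Hence $\|G-\tilde G\|_{L_2(\mu)}^2=\frac12\E|G(\X)-G(\X')|^2\leq L^2\|\Sm\|^2\E\|\X\|^2$. By \eqref{S}, whose proof did not use (A3), we may take $C_1=L^2\E\|\X\|^2/T_1^2$.
\end{proof}

\section{Discussion}
\label{sec:dis}
The error bound of \cite{LG} follows from two linear equations, one for $\hat A$ and one for $\Sm$. Once the estimator is set up, the proof uses only norm inequalities, the Markov and Chebyshev inequalities, the min-max principle and the Poincar\'e inequality (A3). It needs no fractional powers of $C$, no distinction between ranges of $\beta$, no decomposition of $\HY$ and no threshold on the sample size. It also gives slightly more than the original argument: \eqref{det} holds for every sample with the constant $2$ in place of $4$, and the eigenvectors of $\M(\x)$ may vary with $\x$.

Conditions such as (A1) and (A2) are inherited from the theory of gKDR. They are restrictive, notably for Gaussian kernels \cite[Remark~4.1]{MFSS}, and the rate $n^{-1/2}$ should be read with this in mind. Since Proposition~\ref{prop1} does not involve the range condition, any rate for $\eta_n$ obtained without it would pass directly to the error of the reduced simulator.

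\end{document}
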